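# First-Order Completion beyond Local Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completion of a mini-gringo program with input and output describes its stable models when the program is tight or, more generally, locally tight. Ordered completion applies to all programs, but it introduces auxiliary symbols. We define a sequence of strictly weaker conditions, called $d$-tightness, that starts from local tightness and admits cyclic and nonterminating positive recursion. On standard interpretations, the io-models of a $d$-tight program are characterized by a strengthened completion that uses no new symbols and has size polynomial in $d$ and the size of the program. A sufficient condition for $d$-tightness can be checked in polynomial time. We also prove a converse for programs that do not apply order comparisons to variables ranging over arbitrary symbolic constants. The input-independent dependency graph of such a program is $d$-tight for some $d$ if and only if every program without private symbols whose graph is contained in it has first-order definable stable models.

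## 1 Introduction

The question of when a logic program can be replaced by a first-order theory has been studied since Clark (1978) introduced program completion. Under the stable model semantics, completion is adequate for tight programs (Fages 1994; Erdem and Lifschitz 2003). Fandinno et al. (2020, Theorem 2) proved this for programs with arithmetic, input and output, and made it the basis of the verification tool anthem.

That theorem has been extended in two ways. Fandinno et al. (2024) replaced tightness by *local tightness*, which permits positive recursion provided that it terminates. Heuer (2025), building on the ordered completion of Asuncion et al. (2012), covered all programs by adding symbols that record the order of derivation. Each extension has a limitation. Local tightness excludes every cyclic dependency between ground atoms, and anthem leaves checking it to the user (Fandinno et al. 2025, Section 5.2). Because of their auxiliary symbols, the ordered completions of two programs with the same stable models need not be equivalent (Heuer 2025, Section 5.3).

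As an example, take the program

$$
\begin{array}{l}
at(1),\\
on(V,I)\leftarrow at(I)\land stop(V,I)\land I=1..n,\\
on(V,J)\leftarrow on(V,I)\land next(V,I,J)\land I=1..n\land J=1..n,\\
at(J)\leftarrow on(V,J)\land stop(V,J)\land J=1..n.
\end{array}\tag{1}
$$

It finds the stations that can be reached from station 1 by boarding, riding and leaving vehicles. Its input consists of the number $n$ of stations and the predicates $stop/2$ and $next/3$. For $n=2$ and the single fact $stop(tram,2)$, the atoms $at(2)$ and $on(tram,2)$ support each other. The program is not locally tight on this input, and its completion has a model that is not stable. Moreover, a journey may involve any number of vehicles, and the language offers no way to encode their names by integers.

In this paper, we show that the stable models of programs such as (1) can nevertheless be described without auxiliary symbols. The relevant parameter is how many times in a row, along a walk in the dependency graph, one symbolic constant can hand over to another. Bounding this number leads to the notion of a *$d$-tight* program. Local tightness is the case $d=0$, and program (1) is 2-tight. Theorem 1 extends the theorem on completion to $d$-tight programs, using a completion "of depth $d$" that is the usual one when $d=0$. Theorem 2 gives a syntactic test. Theorem 3 shows, under a restriction on order comparisons, that no weaker condition on the input-independent dependency graph guarantees a first-order description of any kind. Theorem 4 applies these results to verifying $d$-tight programs with stratified private recursion.

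## 2 Review: Programs with Input and Output

We use the language of Fandinno et al. (2020), now called mini-gringo, with the corrected treatment of division given by Fandinno et al. (2024).

*Precomputed terms* are numerals, symbolic constants, $inf$ and $sup$. The set of symbolic constants is countably infinite. A total order on precomputed terms is fixed, in which $inf$ is least, $sup$ is greatest, and numerals are ordered as the integers and precede all symbolic constants. We assume nothing else about this order.

Terms are built from precomputed terms and variables using the operations $+,-,\times,/,\backslash$ and $..$ (interval). Every ground term $t$ has a finite set $[t]$ of *values*. A precomputed term is its own only value. The values of any other ground term are numerals, and a term in which an operation is applied to a precomputed term other than a numeral has no values. The values of a ground atom $p(t_1,\dots,t_n)$ are the *precomputed atoms* $p(r_1,\dots,r_n)$ with $r_i\in[t_i]$.

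A *program* is a finite set of rules $Head\leftarrow Body$. The head is an atom $A$, a choice $\{A\}$, or empty. The body is a conjunction of comparisons and literals $A$, $not\ A$, $not\ not\ A$. An *instance* of a rule is obtained by substituting precomputed terms for its variables. The translation $\tau$ turns instances into propositional formulas:

- the three kinds of literals become the disjunctions of $a$, of $\neg a$ and of $\neg\neg a$, respectively, over the values $a$ of $A$;
- a comparison becomes $\top$ if it holds for some values of its sides, and $\bot$ otherwise;
- the heads $A$ and $\{A\}$ become the conjunctions of $a$ and of $a\lor\neg a$, respectively, over the values $a$ of $A$, and the empty head becomes $\bot$.

The *stable models* of a set of rules are the stable models, in the sense of Ferraris (2005), of the translations of their instances. Satisfaction of rules and their parts by a set of atoms is also understood through $\tau$.

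An *io-program* $\Omega=(\Pi,PH,In,Out)$ consists of a program $\Pi$, a finite set $PH$ of symbolic constants called *placeholders*, and disjoint finite sets of *input* and *output* predicate symbols. Input symbols do not occur in heads. Input and output symbols are *public*, and the other predicate symbols of $\Pi$ are *private*. We call output and private symbols, and atoms formed with them, *defined*. For a set $M$ of atoms, $M^{in}$ is the set of its input atoms.

An *input* is a pair $(v,\mathbf i)$, where the *valuation* $v$ maps placeholders to precomputed terms that are not placeholders, and $\mathbf i$ is a set of precomputed input atoms. By $v(\Pi)$ we denote the result of replacing placeholders by their values. An *io-model* for $(v,\mathbf i)$ is the public part of a stable model of $v(\Pi)\cup\mathbf i$. Inputs and models may be infinite. We do not need the customary assumption that their atoms contain no placeholders, although the counterexamples constructed below satisfy it.

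## 3 Review: Completion and Local Tightness

Formulas have general variables and integer variables. They may contain precomputed terms, comparison symbols, the predicate symbols of $\Omega$, and the functions $+,-,\times$ on integers.

A set $M$ of precomputed atoms and a valuation $v$ determine the *standard interpretation* $M^v$. General variables range over precomputed terms and integer variables over numerals. A placeholder $c$ denotes $v(c)$, and every other precomputed term denotes itself. Arithmetic and comparisons have their usual meaning, and $p$ is true of a tuple $\mathbf r$ iff $p(\mathbf r)\in M$.

For every term $t$ there is a formula $val_t(Z)$ expressing that $Z$ is a value of $t$. For every body there is a formula $\tau^B(Body)$ expressing that it is satisfied (Lifschitz et al. 2019, Propositions 1 and 2). The *completed definition* of a defined symbol $p$ is

$$\forall\mathbf V\Big(p(\mathbf V)\leftrightarrow\bigvee_R\exists\mathbf U_R\,F_R\Big).$$

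Here $R$ ranges over the rules with a head of the form $p(\mathbf t)$ or $\{p(\mathbf t)\}$, and $\mathbf U_R$ lists the variables of $R$. The formula $F_R$ is $\tau^B(Body)\land val_{\mathbf t}(\mathbf V)$, with the additional conjunct $p(\mathbf V)$ in the case of a choice rule.

Let $C(\Omega)$ be the conjunction of the completed definitions and of the universal closures of $\neg\tau^B(Body)$ for the constraints of $\Omega$. The *completion* $\mathrm{COMP}(\Omega)$ is $\exists\mathbf P\,C(\Omega)$. Here and below, a prefix $\exists\mathbf P$ or $\forall\mathbf P$ means that the private symbols are replaced by predicate variables and quantified.

The *positive dependency graph* $G(\Omega,v,\mathbf i)$ has the precomputed defined atoms as vertices. It has an edge from $a$ to $b$ if, for some instance of a rule of $v(\Pi)$,

1. $a$ is a value of the atom in the head;
2. $b$ is a value of a nonnegated atom in the body;
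3. all comparisons in the body are true; and
4. all literals in the body that contain input symbols are satisfied by $\mathbf i$.

Dropping condition 4 gives a graph that does not depend on $\mathbf i$. We call it the *envelope* $E(\Omega,v)$.

An io-program is *locally tight* on $(v,\mathbf i)$ if $G(\Omega,v,\mathbf i)$ has no infinite walks. (The original definition omits vertices containing placeholders. We keep them, because quantifiers range over all precomputed terms.) Tight programs are locally tight on all inputs. On an input for which $\Omega$ is locally tight, a set $\mathcal I$ of public atoms is an io-model iff $\mathcal I^v\models\mathrm{COMP}(\Omega)$ and $\mathcal I^{in}=\mathbf i$ (Fandinno et al. 2024, Theorem 2).

## 4 Relays and Completion of Depth $d$

### 4.1 Relays

Fix a finite set $K$ of precomputed terms containing $inf$, $sup$, the placeholders, and all symbolic constants that occur in $\Pi$ as terms. Our results hold for any such set, and by default we take the smallest. Given a valuation, the terms denoted by members of $K$ are *named*. Symbolic constants that are not named are *anonymous*.

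A walk $a_0,\dots,a_n$ with $n\ge1$ is a *leg* if some anonymous constant is an argument of each of $a_1,\dots,a_n$ but not of $a_0$. We say that the leg *carries* that constant. A *$d$-relay* is a concatenation of $d$ legs, each beginning at the atom where the previous one ends. A 0-relay is a single vertex.

**Definition.** A graph on precomputed atoms is *$d$-tight* if it has no infinite walk every tail of which contains a $d$-relay. An io-program $\Omega$ is *$d$-tight on* $(v,\mathbf i)$ if $G(\Omega,v,\mathbf i)$ is $d$-tight.

Thus 0-tightness is local tightness, and $d$-tightness implies $(d+1)$-tightness. In the graph of program (1), every leg begins at an $at$-atom and ends at an $on$-atom. There are no 2-relays, so that program is 2-tight on all inputs.

All these conditions are different. The rule $p\leftarrow p$ is 1-tight but not 0-tight. For $d\ge1$, the program

$$p_0\leftarrow p_1(X),\qquad p_i(X)\leftarrow p_{i+1}(Y)\quad(1\le i<d),\qquad p_d(X)\leftarrow p_0$$

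has a cycle containing a $d$-relay. It has no $(d+1)$-relay, because $p_0$ can occur in a relay only as its first atom.

### 4.2 Completion of depth $d$

Fix a valuation $v$ and a set $M$ of precomputed atoms formed with the predicate symbols of $\Omega$. A *step* is obtained from an instance of a basic or choice rule of $v(\Pi)$ whose body is satisfied by $M$, by choosing

- a value of the head atom that belongs to $M$, called the *conclusion*, and
- for each nonnegated defined atom in the body, a value that belongs to $M$, called a *premise*.

Completion requires every defined atom of $M$ to be the conclusion of a step. We will require more. A finite sequence of atoms can be encoded by an integer as long as its anonymous constants come from a fixed list. When a premise brings in a new constant, we extend the list and start a subordinate sequence. After $d$ levels we stop checking.

For a nonempty list $L$ of atoms, let $At(L)$ be the set of precomputed defined atoms all of whose anonymous arguments occur in $L$. For the empty list $\varepsilon$, let $At(\varepsilon)=\emptyset$. We write $Lb$ for $L$ extended by $b$. The condition $Sup_k(L,X,b)$, where $X$ is a finite subset of $At(L)$ and $b$ is a precomputed defined atom, is defined by recursion on $k$:

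- If $b\in At(L)$, then it holds iff $b\in X$.
- If $b\notin At(L)$ and $k=0$, then it holds.
- If $b\notin At(L)$ and $k>0$, then it holds iff there is a sequence $b_1,\dots,b_n=b$ of members of $At(Lb)\setminus At(L)$ such that each $b_i$ is the conclusion of a step whose every premise $b'$ satisfies
$$Sup_{k-1}\big(Lb,\ X\cup\{b_1,\dots,b_{i-1}\},\ b'\big).$$

**Proposition 1.** Given $\Omega$ and $d$, one can construct, in time polynomial in $d$ and the size of $\Omega$, a first-order sentence $D_d(\Omega)$ in the language of Section 3 such that, for all $M$ and $v$, $M^v\models D_d(\Omega)$ iff every defined atom $a\in M$ satisfies $Sup_d(\varepsilon,\emptyset,a)$.

Let $C_d(\Omega)$ be $C(\Omega)\land D_d(\Omega)$. The *completion of depth $d$* is the sentence

$$\mathrm{COMP}_d(\Omega)=\exists\mathbf P\,C_d(\Omega).$$

It has the same signature and the same second-order quantifiers as $\mathrm{COMP}(\Omega)$. In particular, it is first-order if $\Omega$ has no private symbols. We can take $D_0(\Omega)$ to be $\top$, so that the completion of depth 0 is the usual completion.

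## 5 Main Lemma

The positive results of this paper rest on the following fact, which holds for all io-programs.

**Main Lemma.** Let $\Omega$ be an io-program with rules $\Pi$, let $v$ be a valuation, let $M$ be a set of precomputed atoms formed with the predicate symbols of $\Omega$, and let $d\ge0$.

(a) If $M$ is a stable model of $v(\Pi)\cup M^{in}$, then $M^v\models C_d(\Omega)$.

(b) If $M^v\models C_d(\Omega)$ and $M$ is not a stable model of $v(\Pi)\cup M^{in}$, then $G(\Omega,v,M^{in})$ has an infinite walk, consisting of members of $M$, every tail of which contains a $d$-relay.

All proofs are given in Appendix A.

## 6 Completion and $d$-Tightness

### 6.1 $d$-Tight programs

**Theorem 1.** Let $\Omega$ be $d$-tight on an input $(v,\mathbf i)$. A set $\mathcal I$ of precomputed public atoms is an io-model of $\Omega$ for $(v,\mathbf i)$ iff $\mathcal I^v\models\mathrm{COMP}_d(\Omega)$ and $\mathcal I^{in}=\mathbf i$. The "only if" part does not require $d$-tightness.

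The case $d=0$ is the theorem on locally tight programs. If $at/1$ and $on/2$ are the output symbols of program (1), then its io-models, for all inputs, are described by its completion of depth 2, which is a first-order sentence.

### 6.2 A syntactic test

A variable $X$ of a rule is *restricted* if

- it occurs in the scope of an operation in the head or in a comparison, or
- the body contains $X=t$ or $t=X$, where $t$ is not a variable.

The vertices of the *argument graph* of $\Omega$ are the pairs $(p,i)$, where $p$ is a defined symbol and $i$ is one of its argument positions. Take a rule with head atom $p(t_1,\dots,t_n)$, a nonnegated defined atom $q(u_1,\dots,u_l)$ in its body, and positions $i,j$ such that $t_i$ and $u_j$ are unrestricted variables. They contribute

- an *ordinary* edge from $(p,i)$ to $(q,j)$ if $u_j$ is $t_i$;
- a *special* edge from $(p,i)$ to $(q,j)$ if $u_j$ is not among $t_1,\dots,t_n$.

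This graph is modeled on those used to prove termination of the chase (Fagin et al. 2005; Hernich and Schweikardt 2007), with rules read from head to body.

**Theorem 2.** If the argument graph of $\Omega$ has $m$ vertices and no cycle through a special edge, then $\Omega$ is $(m+1)$-tight on all inputs.

The test takes polynomial time, and so does the construction of $\mathrm{COMP}_{m+1}(\Omega)$. Every tight program passes it, because its argument graph is acyclic. Program (1) passes it too: the only edge is an ordinary loop at $(on,1)$. Inertia rules such as

$$\{in(P,R,T+1)\}\leftarrow in(P,R,T)\land T=0..h-1,$$

which motivated local tightness, contribute only ordinary edges.

### 6.3 The limits of first-order completion

In this section, fix an io-program $\Omega$ and a valuation $v$. We say that $\Omega$ is *order-free* if no unrestricted variable is a side of a comparison formed with $<$, $>$, $\le$ or $\ge$. Arithmetic, equality and disequality can be used freely.

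An io-program $\Omega'$ is *covered by* $\Omega$ if it has the same placeholders, has no private symbols, and every edge of $E(\Omega',v)$ is an edge of $E(\Omega,v)$. We call $\Omega'$ *definable* if there is a first-order sentence $F$ over its signature such that, for every set $\mathcal I$ of its precomputed public atoms,

$$\mathcal I\text{ is an io-model of }\Omega'\text{ for }(v,\mathcal I^{in})\quad\text{iff}\quad\mathcal I^v\models F.$$

The sentence may use arithmetic and the order on all precomputed terms. If the equivalence is required only for finite $\mathcal I$, then we call $\Omega'$ *finitely definable*.

**Theorem 3.** Let $\Omega$ be order-free.

(a) All io-programs covered by $\Omega$ are definable iff $E(\Omega,v)$ is $d$-tight for some $d$.

(b) All io-programs covered by $\Omega$ are finitely definable iff, for some $d$, no closed walk of $E(\Omega,v)$ contains a $d$-relay.

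In both parts, if the condition on the graph fails, then there is a counterexample with envelope $E(\Omega,v)$ that has no negation, choice rules or constraints.

For instance, in the envelope of $reach(X)\leftarrow reach(Y)\land edge(Y,X)$, every edge between atoms with distinct anonymous arguments is a leg, so both conditions fail.

Theorem 3 determines what can be concluded from the envelope alone. A particular program that violates its conditions may be definable for other reasons, for example because its constraints are unsatisfiable.

### 6.4 Private recursion

To verify a program by first-order reasoning, one needs a form of its completion with universal second-order quantifiers. Fandinno et al. (2020, Theorem 3) obtain such a form when there is no recursion among private symbols and no private symbol occurs in the head of a choice rule.

Call $\Omega$ *privately stratified* if no choice rule has a private symbol in the head, and the private symbols can be assigned integer levels so that, in every rule with a private head,

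- the private symbols in the body have at most the level of the head, and
- those preceded by $not$ have a smaller level.

Let $\Omega^-$ consist of the rules of $\Omega$ with private heads. Its input symbols are all public symbols of $\Omega$, and its output symbols are the private symbols of $\Omega$. The placeholders and the set $K$ are unchanged.

**Theorem 4.** Let $\Omega$ be privately stratified, let $\mathcal I$ be a set of precomputed public atoms, and let $\Omega$ be $d$-tight on $(v,\mathcal I^{in})$. Then exactly one set $M$ with public part $\mathcal I$ satisfies $M^v\models C_d(\Omega^-)$. Moreover, $\mathcal I$ is an io-model of $\Omega$ for $(v,\mathcal I^{in})$ iff

$$\mathcal I^v\models\forall\mathbf P\,\big(C_d(\Omega^-)\to C_d(\Omega)\big).$$

Consider a specification with assumptions $A$ and specs $S$. A program *implements* it if, for every input satisfying $A$, its io-models are exactly the sets of public atoms that agree with that input and satisfy $S$. Suppose that $\Omega$ is privately stratified and $d$-tight on all such inputs. By Theorem 4, it implements the specification iff the first-order sentence

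$$A\land C_d(\Omega^-)\to\big(C_d(\Omega)\leftrightarrow S\big)$$

is true in all standard interpretations.

## 7 Conclusions

We have made three contributions. First, the theorem on completion has been extended from locally tight to $d$-tight programs without enlarging the signature. Second, for order-free programs, $d$-tightness for some $d$ has been shown to be the weakest condition on the envelope that guarantees first-order definability. Third, verification has been reduced to first-order validity over standard interpretations for a class of programs that is recognizable in polynomial time and allows cyclic and private recursion.

First-order definability of stable models has previously been studied without built-in arithmetic. The closest results concern loop formulas (Lee and Meng 2011), loop-separable programs on finite structures (Chen et al. 2011), boundedness on arbitrary structures (Zhou and Zhang 2017), and undefinability proofs by games (Chen et al. 2010). Arithmetic changes the boundary: program (1) is definable although its loops and derivations have unbounded length.

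Encoding derivations by integers is a classical technique, used for stable models by Marek et al. (1994). It suffices when there are no anonymous constants, and relays measure how far it can be taken in their presence. The nesting in the definition of $Sup_k$ is inspired by the connection between tree-depth and quantifier rank (Rossman 2008).

We have not implemented the translation. Since it encodes sequences, using it with a theorem prover would probably require a library of lemmas. Whether Theorem 3 has a counterpart for programs that are not order-free is left open.

## Appendix A: Proofs

Throughout, $w$ is the largest arity of a defined symbol of $\Omega$.

### A.1 Proposition 1

Represent a precomputed defined atom by a tuple of length $w+1$: the number of its predicate symbol, followed by its arguments, padded with zeros. Quantification over these atoms, and over lists of them of bounded length, is then first-order. The conditions $a\in M$ and, for lists $L$ of a fixed length, $a\in At(L)$ are expressed by formulas of polynomial size. So is the condition $Step(a,B)$, which says that some step has conclusion $a$ and list of premises $B$. It is a disjunction over the rules, written using $val$ and $\tau^B$.

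The *frame* of $L$ is the list of terms denoted by the members of $K$, followed by the components of the tuples representing $L$. A *description* of an atom relative to $L$ gives the number of its predicate symbol and, for each argument, either an integer or a position in the frame. For nonempty $L$, the atoms that have descriptions are exactly the members of $At(L)$. A description relative to $L$ describes the same atom relative to $Lb$.

Fix a computable encoding of finite sequences of descriptions by integers. By Gödel's theorem that computable relations are first-order definable from $+$ and $\times$, fixed formulas express length, components, initial segments and concatenation. Hence a formula $Ent(L,x,i,a)$ of polynomial size expresses that the $i$-th entry of the sequence with code $x$ describes $a$ relative to $L$.

For $k=0,\dots,d$, we construct a formula $\phi_k(L,x,b)$, where $L$ has length $d-k$. It will express $Sup_k(L,X,b)$ whenever $x$ encodes a sequence describing the members of $X$. For $b\in At(L)$, it says $\exists i\,Ent(L,x,i,b)$. For $b\notin At(L)$, it is true if $k=0$. If $k>0$, it says that some $y$ encodes a sequence of descriptions relative to $Lb$, the last of which describes $b$, such that

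$$
\begin{aligned}
\forall i\,a\,\Big(Ent(Lb,y,i,a)\to{}& a\notin At(L)\ \land\ \exists B\,x'\big(Step(a,B)\land x'=x*y_{<i}\\
&\qquad\land\ \forall b'(b'\in B\to\phi_{k-1}(Lb,x',b'))\big)\Big).
\end{aligned}
$$

Here $x*y_{<i}$ encodes the sequence $x$ followed by the first $i-1$ entries of $y$. Correctness follows by induction on $k$.

The sentence $D_d(\Omega)$ says that $\phi_d(\varepsilon,x_0,a)$ holds for all defined atoms $a\in M$, where $x_0$ encodes the empty sequence. Each $\phi_k$ contains just one occurrence of $\phi_{k-1}$, so the construction takes polynomial time. ∎

### A.2 Main Lemma

Fix $\Omega$, $v$ and $M$. A *derivation* is a finite sequence of atoms, each of which is the conclusion of a step whose premises occur earlier. An atom is *derivable* if it occurs in a derivation.

**Lemma 1.**

(a) $M$ is a stable model of $v(\Pi)\cup M^{in}$ iff $M$ satisfies $v(\Pi)$ and every defined atom of $M$ is derivable.

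(b) $M^v\models C(\Omega)$ iff $M$ satisfies $v(\Pi)$ and every defined atom of $M$ is the conclusion of a step.

*Proof.* (a) A model $M$ is stable iff no proper subset of $M$ satisfies the reduct, which is obtained by replacing with $\bot$ the maximal subformulas not satisfied by $M$. Let $M$ satisfy $v(\Pi)$, and let $J\subseteq M$.

If $M$ does not satisfy the body of an instance, then $J$ satisfies the reduct of that instance. Otherwise, $J$ satisfies the reduct of the body iff every nonnegated atom in the body has a value in $J$. It satisfies the reduct of the head iff it contains all values of the head atom that belong to $M$.

So $J$ satisfies the reduct of $v(\Pi)\cup M^{in}$ iff it contains $M^{in}$ and is closed under steps. The least such set consists of $M^{in}$ and the derivable atoms.

(b) Choice rules are satisfied by every set. The right-to-left halves of the completed definitions, together with the formulas for constraints, say that $M$ satisfies the remaining rules. The left-to-right halves say that every defined atom of $M$ is the conclusion of a step. ∎

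**Lemma 2.** If $e_1,\dots,e_j$ is a derivation and $X$ is a finite set with $\{e_1,\dots,e_j\}\cap At(L)\subseteq X\subseteq At(L)$, then $Sup_k(L,X,e_j)$ holds for every $k$.

*Proof.* We use induction on $k$. The claim is immediate if $e_j\in At(L)$ or $k=0$. Otherwise, let $b_1,\dots,b_n=e_j$ be the subsequence of the derivation formed by its members in $At(Le_j)\setminus At(L)$.

Each $b_i$ is the conclusion of a step whose premises precede it in the derivation. If $e_l$ is such a premise, then $X\cup\{b_1,\dots,b_{i-1}\}$ contains $\{e_1,\dots,e_l\}\cap At(Le_j)$. The induction hypothesis gives $Sup_{k-1}(Le_j,X\cup\{b_1,\dots,b_{i-1}\},e_l)$, as required. ∎

**Lemma 3.** Let $a_0,\dots,a_n$ be a walk with $n\ge1$, $a_0\in At(L)$ and $a_1,\dots,a_n\notin At(L)$. Then it is a concatenation of one or more legs.

*Proof.* The list $L$ is nonempty, so $a_n$ has an anonymous argument $c$ that does not occur in $L$. It is not an argument of $a_0$. Take the largest $j$ such that $c$ is not an argument of $a_j$. Then $a_j,\dots,a_n$ is a leg. If $j>0$, apply induction to $a_0,\dots,a_j$. ∎

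Let $U$ be the set of defined atoms of $M$ that are not derivable. Every step with its conclusion in $U$ has a premise in $U$, since otherwise derivations of the premises could be concatenated and extended by the conclusion. Also, $G(\Omega,v,M^{in})$ has an edge from the conclusion of any step to each of its premises.

**Lemma 4.** If $b\in U$ and $Sup_k(L,X,b)$ holds, then $G(\Omega,v,M^{in})$ has a finite walk within $U$ that starts at $b$ and is of one of two kinds:

1. it ends in $X$, and its other atoms are outside $At(L)$;
2. it ends with a $k$-relay, and all its atoms are outside $At(L)$.

*Proof.* We use induction on $k$. If $b\in At(L)$, then the walk consisting of $b$ alone is of the first kind. If $b\notin At(L)$ and $k=0$, then it is of the second kind.

Otherwise, let $b_1,\dots,b_n$ be the sequence from the definition of $Sup_k$. We show by a secondary induction on $i$ that a walk of one of the two kinds starts at every $b_i\in U$. The case $i=n$ proves the lemma.

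The step for $b_i$ has a premise $b'\in U$, which satisfies $Sup_{k-1}(Lb,X\cup\{b_1,\dots,b_{i-1}\},b')$. Let $W$ be the walk from $b'$ given by the main induction hypothesis. Recall that $At(L)\subseteq At(Lb)$. There are three cases.

- $W$ is of the first kind and ends in $X$. Then $b_iW$ is of the first kind.
- $W$ is of the first kind and ends at some $b_j$ with $j<i$. Then $b_j\in U$, and $b_iW$ avoids $At(L)$. Continue it by the walk already found for $b_j$. The result is of the same kind as that walk.
- $W$ is of the second kind: it avoids $At(Lb)$ and ends with a $(k-1)$-relay. Since $b_i\in At(Lb)$, Lemma 3 shows that the part of $b_iW$ from $b_i$ to the start of that relay ends with a leg. So $b_iW$ ends with a $k$-relay, and it avoids $At(L)$. ∎

*Proof of the Main Lemma.* Part (a) follows from Lemma 1 and from Lemma 2 with $L=\varepsilon$ and $X=\emptyset$.

Under the assumptions of (b), Lemma 1 shows that $U$ is nonempty and that every member of $U$ is the conclusion of a step. So every member of $U$ has a successor in $U$, which settles the case $d=0$.

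Let $d\ge1$. Every $a\in U$ satisfies $Sup_d(\varepsilon,\emptyset,a)$. The walk given by Lemma 4 cannot end in the empty set, so it ends with a $d$-relay. Its last atom is again in $U$. Repeating this construction produces the required infinite walk. ∎

### A.3 Theorem 1

Input symbols do not occur in heads. Hence $\mathcal I$ is an io-model for $(v,\mathbf i)$ iff $\mathcal I^{in}=\mathbf i$ and $\mathcal I$ is the public part of a set $M$ that is a stable model of $v(\Pi)\cup M^{in}$. On the other hand, $\mathcal I^v\models\mathrm{COMP}_d(\Omega)$ iff $\mathcal I$ is the public part of a set $M$ such that $M^v\models C_d(\Omega)$.

By part (a) of the Main Lemma, the first condition on $M$ implies the second. By part (b), the converse holds when $\Omega$ is $d$-tight on $(v,M^{in})$. ∎

### A.4 Theorem 2

The following observation is immediate from the definitions.

(∗) In an instance that contributes an edge to the envelope, no restricted variable is replaced by an anonymous constant, and no term of the rule other than a variable acquires an anonymous value.

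Consider an edge from $a$ to $b$, obtained from a head atom $p(\mathbf t)$ and a body atom $q(\mathbf u)$. By (∗), every position of $a$ or $b$ that holds an anonymous constant is occupied in the rule by an unrestricted variable. Suppose that position $j$ of $b$ holds an anonymous constant $c$.

1. If $c$ is an argument of $a$, then the argument graph has an edge to $(q,j)$ from some position of $c$ in $a$. This edge is ordinary if $u_j$ is a member of $\mathbf t$, and special otherwise.
2. If $c$ is not an argument of $a$, then $u_j$ is not a member of $\mathbf t$. So there is a special edge to $(q,j)$ from every position of $a$ that holds an anonymous constant.

Take a $d$-relay with $d\ge1$ and follow it backward. Within each leg, use (1) to trace a position of the constant that it carries. At the first edge of every leg except the first, use (2) to pass to a position of the constant carried by the preceding leg. This gives a walk in the argument graph with at least $d-1$ special edges.

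By assumption, each special edge leaves a strongly connected component. So $d-1\le m-1$, and there are no $(m+1)$-relays. ∎

### A.5 Theorem 3

We write $\mathfrak A\equiv_r\mathfrak B$ if Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game on $\mathfrak A$ and $\mathfrak B$. We use two standard facts (Libkin 2004, Chapter 3). Any two finite linear orders with at least $2^r$ elements are $\equiv_r$-equivalent, and $\equiv_r$ has finitely many classes on linear orders.

A *layered graph of length* $\ell$ is a finite directed graph whose vertices are linearly ordered and partitioned into layers $0,\dots,\ell$. Every edge leads from one layer to the next. Layer 0 consists of the least vertex, called the *source*, and layer $\ell$ consists of the greatest vertex, called the *sink*. In games on these graphs, the source and the sink are constants, and Duplicator must preserve order, layers and edges.

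The next lemma is a form of the known lower bounds for bounded-distance connectivity (Ajtai 1989). Series-parallel graphs are used for such bounds by Chen et al. (2016). We prove the version that we need.

**Lemma 5.** For every $r$ there are layered graphs $Y\equiv_r N$ of length $2^{r+1}$ such that the sink is reachable from the source in $Y$ but not in $N$.

*Proof.* For $r=0$, take three vertices, with both possible edges in $Y$ and no edges in $N$.

Suppose that $Y$ and $N$ have been constructed for $r$. For $A,B\in\{Y,N\}$, the *block* $AB$ is obtained by placing $B$ after $A$ and identifying the sink of $A$ with the source of $B$. All four blocks are $\equiv_r$-equivalent, because Duplicator can play on the two halves separately.

A sequence of blocks determines a layered graph: identify all their sources, identify all their sinks, and order the remaining vertices block by block. Let $W$ be the sequence $YN,NY$ repeated $2^r$ times. Let $Y'$ be given by $W,YY,W$, and let $N'$ be given by $W,W$. The sink is reachable in $Y'$ but not in $N'$.

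To show that $Y'\equiv_{r+1}N'$, let Duplicator answer the first move as follows.

- A move at the source, at the sink, or in one of the copies of $W$ is copied.
- A move in the first half of $YY$, including its middle vertex, is answered by the same vertex of the half $Y$ in the first block of the second $W$.
- A move in the second half of $YY$ is answered by the same vertex of the half $Y$ in the last block of the first $W$.

If the move was inside a block, then the two blocks involved are $\equiv_r$-equivalent with the chosen vertices as additional constants. Indeed, the halves containing these vertices are identical, and the other halves are $\equiv_r$-equivalent. The numbers of blocks to their left are equal or both at least $2^r$, and the same holds to their right. If the move was at the source or the sink, we use only that both sequences have at least $2^r$ blocks.

In the remaining $r$ rounds, Duplicator matches blocks by the strategies for linear orders. Within each matched pair of blocks she follows a winning strategy for that pair. Different blocks share only the source and the sink, so this wins the game. ∎

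The next lemma transfers games to standard interpretations. Its use of Ramsey's theorem is borrowed from embedded finite model theory (Libkin 2004, Chapter 13).

**Lemma 6.** For every first-order sentence $F$ of quantifier depth $r$, there are distinct anonymous constants $z_0,z_1,\dots$, none of them a placeholder, with the following property.

Let $\mathfrak A\equiv_r\mathfrak B$ be relational structures whose signature includes a linear order, of type $\omega$ in both. Identify the $n$-th element of each with $z_n$. Let $\mathcal I$ and $\mathcal J$ be sets of precomputed atoms whose anonymous arguments are among the $z_n$. Suppose that, for every partial isomorphism $f$ from $\mathfrak A$ to $\mathfrak B$ and every precomputed atom $a$ whose anonymous arguments are in the domain of $f$, we have $a\in\mathcal I$ iff $f(a)\in\mathcal J$. Then $\mathcal I^v\models F$ iff $\mathcal J^v\models F$.

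*Proof.* Take an infinite strictly monotone sequence of anonymous constants. Its convex hull contains only symbolic constants. After removing an initial part of the sequence, we may assume that the hull contains no named terms, no placeholders and no constants occurring in $F$.

Color each pair of members of the sequence by the $\equiv_r$-class of the open interval between them. By Ramsey's theorem, there is a subsequence $z_0,z_1,\dots$ on which the color is constant. Its hull is partitioned into *segments*, the $n$-th consisting of $z_n$ and the terms strictly between $z_n$ and $z_{n+1}$.

In the game on $\mathcal I^v$ and $\mathcal J^v$, Duplicator copies every move outside the hull. She treats a move in the $n$-th segment as the choice of $z_n$ in the game on $\mathfrak A$ and $\mathfrak B$. If her answer there is $z_{n'}$, then she answers in the $n'$-th segment: by $z_{n'}$ if the move was $z_n$, and otherwise by a winning strategy for the two open intervals.

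This strategy preserves equality, order and sorts. It fixes all numerals and the values of all constants in $F$, so it also preserves the values of arithmetic terms. An atom with an anonymous argument outside $\{z_0,z_1,\dots\}$ is false on both sides. For all other atoms, truth values agree by assumption. The usual induction on formulas shows that the two interpretations agree on $F$. ∎

**Lemma 7.** If $\Omega$ is order-free, then every permutation $\pi$ of the anonymous constants maps edges of $E(\Omega,v)$ to edges.

*Proof.* Apply $\pi$ to an instance that contributes the edge. The result is an instance of the same rule of $v(\Pi)$, and $[\pi t]=\pi[t]$ for every term $t$ in it. So equalities and disequalities remain true. By (∗), the sides of order comparisons have no anonymous values, so these comparisons remain true as well. ∎

*Proof of Theorem 3.*

*Sufficiency.* Let $\Omega'$ be covered by $\Omega$. Construct $C_d(\Omega')$ using the union of the sets $K$ of the two programs. Every leg relative to this larger set is also a leg relative to the set $K$ of $\Omega$. If $E(\Omega,v)$ is $d$-tight, then the Main Lemma shows that $C_d(\Omega')$ defines $\Omega'$.

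For (b), note that an infinite walk within a finite set has a tail in which every atom recurs infinitely often. Every relay in that tail lies on a closed walk. So, under the condition in (b), the Main Lemma shows that $C_d(\Omega')$ defines $\Omega'$ on finite sets.

*Necessity.* We construct one program $\Omega^\circ$ that serves for both parts. Its output symbols are the defined symbols of $\Omega$, and its input symbols are new symbols $base_p$ and $link_{pq}$. For each defined $p$, it has the rule $p(\mathbf V)\leftarrow base_p(\mathbf V)$. For each rule of $\Omega$ with head atom $p(\mathbf t)$, and each nonnegated defined atom $q(\mathbf u)$ in its body, it has the rule

$$p(\mathbf V)\leftarrow q(\mathbf W)\land link_{pq}(\mathbf V,\mathbf W)\land\mathbf V=\mathbf t\land\mathbf W=\mathbf u\land\mathit{Cmp}.$$

Here $\mathbf V$ and $\mathbf W$ are fresh variables, the equalities are componentwise, and $\mathit{Cmp}$ is the conjunction of the comparisons of the original rule. Then $E(\Omega^\circ,v)=E(\Omega,v)$.

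An input for $\Omega^\circ$ specifies a set of *base atoms* and a set of pairs of atoms, called *links*. If all links are edges of the envelope, then the only io-model consists of the input and the atoms from which a base atom can be reached along links.

Assume that $E(\Omega,v)$ is not $d$-tight for any $d$, and let $F$ be a sentence of quantifier depth $r$. We will construct an io-model and a set that is not an io-model on which $F$ has the same truth value. Let $Y$ and $N$ be given by Lemma 5, and let $\ell=2^{r+1}$.

*The walk.* There is an infinite walk $a_0,a_1,\dots$ containing successive disjoint $(\ell+1)$-relays $\rho_1,\rho_2,\dots$. Number the legs of each relay from 0 to $\ell$. For leg $i$ of $\rho_j$, let $c_{ji}$ be a constant that it carries, and let $n_{ji}$ be the index of its second atom. Let $T_{ji}$ be the maximal interval of indices that starts at $n_{ji}$ and on which every atom has $c_{ji}$ as an argument. Then:

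- the indices $n_{ji}$ are positive and pairwise distinct;
- $n_{ji}-1\in T_{j,i-1}$ for $i\ge1$;
- if two different pairs $(j,i)$ have the same constant, then their intervals are disjoint.

*The structures.* For $H\in\{Y,N\}$, take disjoint copies $H_1,H_2,\dots$ of $H$, and enumerate the anonymous constants as $g_1,g_2,\dots$. Let $\mathfrak A_H$ be the structure whose elements, in order, are

$$g_1,\ H_1,\ g_2,\ H_2,\ \dots$$

Besides the order, it has the edges of the graphs $H_j$, a unary predicate for each $g_j$, and a unary predicate for each layer of each $H_j$. Playing on the components separately shows that $\mathfrak A_Y\equiv_r\mathfrak A_N$.

A *selection* $h$ assigns to each pair $(j,i)$ either the *default* $c_{ji}$ or a vertex in layer $i$ of $H_j$. Let $a_n^h$ be obtained from $a_n$ by replacing $c_{ji}$ with $h(j,i)$ whenever $n\in T_{ji}$. Define:

- $M_H$ is the set of all atoms $a_n^h$.
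- The base atoms are the members of $M_H$ that contain the sink of some $H_j$.
- The links are the pairs $(a_n^h,a_{n+1}^h)$ for which the following holds: if $n+1=n_{ji}$, $i\ge1$, and $h(j,i)$ is a vertex, then $H_j$ has an edge from $h(j,i-1)$ to $h(j,i)$.

Now rename the elements of $\mathfrak A_H$, in order, as the constants $z_0,z_1,\dots$ of Lemma 6. We keep the same notation for the renamed atoms. Let $\mathcal I_H$ consist of $M_H$ and the input atoms that specify these base atoms and links.

Every link is an edge of the envelope. Indeed, if $c_{ji}$ occurs in both $a_n$ and $a_{n+1}$, then $T_{ji}$ contains both $n$ and $n+1$ or neither. So a link is the image of the edge $(a_n,a_{n+1})$ under an injective renaming of its anonymous constants. Such a renaming extends to a permutation, and Lemma 7 applies.

Membership of an atom in $\mathcal I_H$ is determined by its predicate symbol, its numerals and named terms, and the equalities, unary predicates and edges of $\mathfrak A_H$ on its other arguments. The rule that determines it is the same for $Y$ and $N$. By Lemma 6, $\mathcal I_Y^v$ and $\mathcal I_N^v$ agree on $F$.

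*The set $\mathcal I_Y$ is an io-model.* Links and base atoms involve only members of $M_Y$, so it is enough to reach a base atom from every $a_n^h$. Choose $j$ with $n_{j0}>n$. Let $h'$ agree with $h$ on the pairs $(j',i)$ with $n_{j'i}\le n$. Let it assign to $(j,0),\dots,(j,\ell)$ the vertices of a path from the source to the sink of $Y_j$, and let it assign defaults to all other pairs. Then

$$a_n^h=a_n^{h'},\ a_{n+1}^{h'},\ \dots,\ a_{n_{j\ell}}^{h'}$$

is a walk along links that ends at a base atom.

*The set $\mathcal I_N$ is not an io-model.* Call an atom *good* if every vertex among its arguments is reachable from the source of its graph $N_j$. The atom $a_0\in M_N$ contains no vertices, so it is good. No base atom is good.

Suppose that $(a_n^h,a_{n+1}^h)$ is a link and $a_n^h$ is good. Let $h(j,i)$ be a vertex occurring in $a_{n+1}^h$. If $n\in T_{ji}$, then it occurs in $a_n^h$. Otherwise $n+1=n_{ji}$. In that case it is either a source or the end of an edge from $h(j,i-1)$, which occurs in $a_n^h$. So $a_{n+1}^h$ is good.

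It follows that no base atom is reachable from $a_0$. Thus $F$ does not define $\Omega^\circ$, which proves (a).

*The finite case.* Assume that closed walks contain $d$-relays for all $d$. Take a closed walk $a_0,\dots,a_e=a_0$ containing a relay with $(w+1)(\ell+1)$ legs. Associate a constant and an interval within $\{0,\dots,e\}$ with each leg, as above.

Legs whose intervals contain $e$ have distinct constants, all of them arguments of $a_e$. So there are at most $w$ such legs, and some $\ell+1$ consecutive legs include none of them. Repeat the construction with this finite walk and with these legs as the only relay $\rho_1$. The structure $\mathfrak A_H$ is now $g_1,H_1,g_2,g_3,\dots$, and the sets $\mathcal I_Y$ and $\mathcal I_N$ are finite.

The only argument that changes is the proof that $\mathcal I_Y$ is an io-model. For every $h$ we have $a_e^h=a_0$. From any $a_n^h$ we can therefore reach $a_0$ along links, by choosing defaults for all pairs with $n_{1i}>n$. From $a_0$ we reach a base atom as before. This proves (b). ∎

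### A.6 Theorem 4

The graph $G(\Omega^-,v,\mathcal I)$ is a subgraph of $G(\Omega,v,\mathcal I^{in})$, so it is $d$-tight. By the Main Lemma, a set $M$ with public part $\mathcal I$ satisfies $M^v\models C_d(\Omega^-)$ iff it is an io-model of $\Omega^-$ for the input $(v,\mathcal I)$.

The program $\Omega^-$ has no choice rules or constraints, and its negated literals refer only to input symbols and to lower levels. By Lemma 1(a), $M$ is an io-model of $\Omega^-$ iff its atoms of each level form the least set closed under the rules for that level, given $\mathcal I$ and the atoms of lower levels. By induction on levels, there is exactly one such set. Call it $M_0$.

Now let $M$ be a stable model of $v(\Pi)\cup\mathcal I^{in}$ with public part $\mathcal I$. It satisfies the rules of $\Omega^-$, and deleting the output atoms of $\Omega$ from a derivation for $\Omega$ gives a derivation for $\Omega^-$. Hence $M=M_0$, by Lemma 1(a).

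Consequently, $\mathcal I$ is an io-model of $\Omega$ iff $M_0$ is a stable model of $v(\Pi)\cup\mathcal I^{in}$. By the Main Lemma, this holds iff $M_0^v\models C_d(\Omega)$. By the uniqueness of $M_0$, the last condition is equivalent to $\mathcal I^v\models\forall\mathbf P\,(C_d(\Omega^-)\to C_d(\Omega))$. ∎
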